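\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hspace*{\fill}$\dashv$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{R}}
\newcommand{\co}{c^{\circ}}
\newcommand{\RCo}{RC^{\circ}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\dist}{dist}
\title{Euclidean representation theorems for algebras of regions based on internal connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We characterize the Boolean algebra of all regular closed subsets of $\R^3$, equipped with internal connectedness, as the unique complete and separable model of five first-order conditions. All connected manifolds of dimension at least $3$, the Menger curve and the Hilbert cube yield this same algebra. We deduce that every countable connected extended contact algebra has a representation in $\R^3$ preserving the Boolean operations and internal connectedness. We also show that, on a closed connected manifold, contact is definable from the Boolean operations and internal connectedness exactly when the dimension is at most $2$.
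\end{abstract}

\section{Introduction}

The programme of de Laguna~\cite{deLaguna} and Whitehead~\cite{Whitehead} asks for a description of space in terms of regions and qualitative relations between them. Ideally, such a description should be categorical, as Cantor's description of the ordered real line is. Tarski~\cite{Tarski} obtained a categorical geometry of solids, but he used the metric notion of a ball as a primitive. Among topological notions, two candidates have received most attention. One is contact. The other is internal connectedness, the property of a region whose interior is in one piece. It is a primitive in the theories of Borgo, Guarino and Masolo~\cite{BGM} and of Pratt and Schoop~\cite{PS98,PS00}.

The algebraic side of the subject has produced many representation theorems. Contact algebras are representable in topological spaces~\cite{DV,DW}. Ivanova~\cite{Ivanova} showed that contact does not define internal connectedness in general. She introduced a ternary relation of covering which does, and represented the resulting extended contact algebras in compact $T_0$ spaces. Balbiani and Ivanova~\cite{BI} represented the finite ones in relational frames while preserving internal connectedness, and asked whether internal connectedness defines contact. See~\cite{GMZ} for a recent duality theory.

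In these theorems the space is manufactured from the algebra, so they do not single out the algebra of ordinary space. Concerning Euclidean spaces, Dimov~\cite{Dimov} gave a point-free construction of their contact algebras, and Pratt and Schoop~\cite{PS98} axiomatized, with an infinitary rule, the elementary theory of internal connectedness of plane polygons. The work closest to ours is due to Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev~\cite{KNPZ}. They proved that the {\it quantifier-free} logic of the Boolean operations and internal connectedness over the regular closed subsets of $\R^n$ is the same for all $n\geq3$.

Here we determine the structure itself. Write $\RCo(X)$ for the Boolean algebra of all regular closed subsets of $X$, with internal connectedness as its only additional relation. We prove the following.
\begin{itemize}
\item A structure is isomorphic to $\RCo(\R^3)$ iff it satisfies five first-order conditions, is complete as a Boolean algebra, and is separable in the sense of Section~\ref{sec:algebras} (Theorem~\ref{thm:main}).
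\item $\RCo(M)\cong\RCo(\R^3)$ for every connected manifold $M$ of dimension at least $3$. Hence no sentence about part-of and internal connectedness, of whatever order, distinguishes $\R^3$ from $\R^4$ or from the $3$-torus. We also determine exactly which Peano continua yield this algebra (Theorem~\ref{thm:spaces}).
\item Every countable connected extended contact algebra has a Boolean embedding in the regions of $\R^3$ preserving internal connectedness. For finite algebras, covering can be preserved too, up to sets that do not locally separate the space (Theorem~\ref{thm:countable}).
\item On a closed connected manifold $M$, contact is definable in $\RCo(M)$ iff $\dim M\leq2$. Two closed connected manifolds yield isomorphic algebras iff they are homeomorphic or both have dimension at least $3$ (Theorem~\ref{thm:contact}).
\end{itemize}

Our method is a back-and-forth argument on finite covers. It is inspired by the characterizations of the Menger curve by Anderson~\cite{Anderson} and Bestvina~\cite{Bestvina}, by their combinatorial treatment in~\cite{PanSol}, and by the characterization of the N\"obeling curve by Kawamura, Levin and Tymchatyn~\cite{KLT}. Our fifth condition is a point-free relative of the general position properties used there. In fact, the isomorphisms $\RCo(\R^n)\cong\RCo(\R^3)$ for $n\geq3$ can also be extracted from~\cite{KLT}, by passing to the points with at most one rational coordinate, although we have not seen this recorded. Our proofs do not use these characterization theorems.

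Section~\ref{sec:relations} presents the topological notions. Section~\ref{sec:algebras} introduces the five conditions and verifies them in topological spaces. Section~\ref{sec:main} proves the main representation theorem, Section~\ref{sec:countable} applies it to extended contact algebras, and Section~\ref{sec:contact} treats definability. The statements labelled as claims are proved in the Annex.

\section{Contact, covering and internal connectedness}\label{sec:relations}

This section fixes the topological vocabulary.

\subsection{Topological spaces}

A space is {\it admissible} if it is nonempty, separable, metrizable, connected and locally path-connected. Its connected open subsets are then path-connected. Peano continua, i.e.\ nonempty compact, connected and locally connected metrizable spaces, are admissible. By a {\it manifold} we mean a second countable Hausdorff topological manifold of positive dimension without boundary. It is {\it closed} if it is compact. Connected manifolds are admissible.

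In an admissible space we fix a countable base of nonempty connected open sets, with compact closures if the space is locally compact.

\begin{claim}\label{cl:nbhd}
Let $U$ be a connected open subset of an admissible space and $Q\subseteq U$ be nonempty and compact. There is a connected finite union $L$ of basic sets such that $Q\subseteq L$ and $\Cl L\subseteq U$.
\end{claim}

\subsection{Relations between regions}

The {\it regions} of a space $X$ are the sets $a$ with $a=\Cl\Int a$. They form a complete Boolean algebra $RC(X)$ in which $0=\emptyset$, $a+b=a\cup b$ and $a^\star=\Cl(X\setminus a)$. In any Boolean algebra we write $ab$ for the meet and $a-b$ for $ab^\star$, and we say that $a$ {\it overlaps} $b$ if $ab\neq0$. In $RC(X)$ we have $\Int(ab)=\Int a\cap\Int b$ and $\Int(a^\star)=X\setminus a$. Moreover, $a$ overlaps $b$ iff $\Int a$ meets $b$.

The relations of {\it contact}, {\it covering} and {\it internal connectedness} are given by
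\begin{itemize}
\item $C(a,b)$ iff $a\cap b\neq\emptyset$,
\item $(a,b)\vdash d$ iff $a\cap b\subseteq d$,
\item $\co(a)$ iff $\Int a$ is connected, the empty set counting as connected.
\end{itemize}
The closure of a connected open set is an internally connected region. We put $\RCo(X)=(RC(X),0,\star,+,\co)$. Embeddings and isomorphisms are always required both to preserve and to reflect the relations concerned.

\subsection{Negligible sets}

A set $Z\subseteq X$ is {\it negligible} if it is closed and $U\setminus Z$ is nonempty and connected for every nonempty connected open set $U$. These are the closed locally non-separating sets of continuum theory.

\begin{claim}\label{cl:negl}
Let $Z$ be a closed subset of a locally connected metrizable space $X$.
\begin{enumerate}
\item Finite unions and closed subsets of negligible sets are negligible.
\item If $Z$ is nowhere dense but not negligible, there are an open set $U$ and a partition of $U\setminus Z$ into open sets $U_1,U_2$ such that $U\cap\Cl U_1\cap\Cl U_2\neq\emptyset$.
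\item If $W\setminus Z$ is nonempty and connected for all $W$ in some base, then $Z$ is negligible.
\item If $Z$ is negligible, $a\mapsto a\setminus Z$ is an isomorphism from $\RCo(X)$ to $\RCo(X\setminus Z)$.
\end{enumerate}
\end{claim}

\begin{example}\label{ex:sphere}
A point of the $2$-sphere is negligible, so $\RCo(S^2)\cong\RCo(\R^2)$. Two disjoint closed half-planes correspond to regions of $S^2$ in contact. Thus no formula defines contact from internal connectedness in all spaces. This comparison of the plane with the sphere is familiar in the polygonal setting~\cite{PS00,PH}.
\end{example}

\section{Connectedness algebras}\label{sec:algebras}

We now state the five conditions and examine their topological models.

\subsection{The five conditions}

Consider a structure $(\A,0,\star,+,\co)$ consisting of a non-degenerate Boolean algebra and a unary relation. We call its elements regions, and we use the following first-order abbreviations.
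\begin{itemize}
\item $t$ is {\it simple} iff $t\neq0$ and $\co(t)$.
\item $t$ {\it links} $b$ and $d$ iff $t$ is simple and overlaps both $b$ and $d$.
\item $b$ and $d$ are {\it adjacent} iff some $t\leq b+d$ links them.
\item A finite set $F$ of regions is a {\it cover} iff, for all adjacent $b$ and $d$, there are $f\in F$ and $t\leq f(b+d)$ such that $t$ links $b$ and $d$.
\item $k\ll v$ iff $\{v,k^\star\}$ is a cover.
\end{itemize}
Adjacency is essentially the strong connection of~\cite{BGM}. The structure is a {\it connectedness algebra} if it satisfies
\begin{description}
\item[$(IC_1)$] $\co(1)$,
\item[$(IC_2)$] below every nonzero region there is a simple region,
\item[$(IC_3)$] if all nonzero $b,d$ with $a=b+d$ are adjacent, then $\co(a)$,
\item[$(IC_4)$] if $u$ links $b$ and $d$, then some $t\ll u$ links $b$ and $d$.
\end{description}
It {\it has detours} if it also satisfies
\begin{description}
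\item[$(IC_5)$] if $u$ links $b$ and $d$, $k$ is simple and $k\ll v$, then there are $t\leq u$ linking $b$ and $d$ and a simple $k'$ such that $k-u\leq k'\ll v-t$.
\end{description}
Informally, $(IC_5)$ says that a tunnel $t$ from $b$ to $d$ can be dug in $u$, and that $k$ can be rerouted around it without leaving $v$.

A connectedness algebra is {\it complete} if its Boolean algebra is complete. It is {\it separable} if there is a countable set $S$ of simple regions such that, whenever $u$ links $b$ and $d$, some $s\in S$ with $s\leq u$ links $b$ and $d$. By $(IC_2)$, every nonzero region is then above a member of $S$.

\begin{claim}\label{cl:basic}
The following hold in every complete connectedness algebra.
\begin{enumerate}
\item If $k$ is simple and $T$ is a set of simple regions overlapping $k$, then $k+\sum T$ is simple. In particular, for simple $k\leq v$ there is a greatest simple region between $k$ and $v$, called the component of $v$ containing $k$.
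\item A cover has sum $1$, and remains a cover when its members are enlarged or new members are added. If $F$ and $G$ are covers, so is $\{fg:f\in F,\ g\in G\}$.
\item If $k\ll v$ then $k\leq v$. If $k'\leq k\ll v\leq v'$ then $k'\ll v'$. If $k\ll v$ and $k'\ll v$ then $k+k'\ll v$.
\item If $k$ is simple, $k\ll v$ and $v'$ is the component of $v$ containing $k$, then $k\ll v'$.
\item Let $F$ be a cover, $s$ be simple and $a_1,a_2\leq s$ be nonzero. There are simple $s_1,\ldots,s_m\leq s$, each below a member of $F$, such that $s_1\leq a_1$, $s_m\leq a_2$ and consecutive terms overlap.
\item Assume $(IC_5)$. If $u$ links $b$ and $d$, and $e_1,\ldots,e_r$ are nonzero, then some $t\leq u$ links $b$ and $d$ and satisfies $e_j-t\neq0$ for all $j$.
\end{enumerate}
\end{claim}

\subsection{Topological connectedness algebras}

Covers have a simple topological meaning.

\begin{claim}\label{cl:cover}
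Let $X$ be locally connected and metrizable. A finite set $F$ is a cover in $\RCo(X)$ iff $X\setminus\bigcup_{f\in F}\Int f$ is negligible. In particular, $k\ll v$ iff $k\setminus\Int v$ is negligible.
\end{claim}

\begin{proposition}\label{pr:top}
For every admissible space $X$, $\RCo(X)$ is a complete separable connectedness algebra.
\end{proposition}
\begin{proof}
Completeness, $(IC_1)$ and $(IC_2)$ are clear. If $\Int a$ is partitioned into nonempty open sets $U_1$ and $U_2$, then $\Cl U_1$ and $\Cl U_2$ have sum $a$. They are not adjacent, because the interior of a simple $t\leq a$ lies in $U_1$ or in $U_2$. This gives $(IC_3)$.

Suppose $u$ links $b$ and $d$. Apply Claim~\ref{cl:nbhd} in $\Int u$ to a point of $\Int(ub)$ and a point of $\Int(ud)$. The resulting region $t=\Cl L$ links $b$ and $d$, and $t\ll u$ by Claim~\ref{cl:cover}. This gives $(IC_4)$. It also gives separability, as there are only countably many possible $L$.
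\end{proof}

\subsection{Topological connectedness algebras with detours}

A space has the {\it disjoint paths property} if, for all connected open sets $U,V$ and all nonempty open sets $U_1,U_2\subseteq U$ and $V_1,V_2\subseteq V$, some path in $U$ from $U_1$ to $U_2$ is disjoint from some path in $V$ from $V_1$ to $V_2$.

\begin{proposition}\label{pr:detours}
Let $X$ be admissible.
\begin{enumerate}
\item If $\RCo(X)$ has detours, then $X$ has the disjoint paths property.
\item If $X$ is locally compact and has the disjoint paths property, then $\RCo(X)$ has detours.
\item If $X=Y\times\R^3$ with $Y$ admissible, then $\RCo(X)$ has detours.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$ By Claim~\ref{cl:nbhd}, choose a region $u\subseteq U$ linking regions $b_1\subseteq U_1$ and $b_2\subseteq U_2$, and a region $v\subseteq V$ linking regions $e_1\subseteq V_1$ and $e_2\subseteq V_2$. By $(IC_4)$, some $k\ll v$ links $e_1$ and $e_2$. By Claim~\ref{cl:basic}(6), we may assume $ke_i-u\neq0$ for $i=1,2$. Take $t$ and $k'$ as in $(IC_5)$. Their interiors are disjoint and contain the required paths.

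\medskip\noindent
$(2)$ and $(3)$ Fix a metric on $X$; in case $(3)$, take the maximum of a metric on $Y$ and the Euclidean metric. Let $u,b,d,k,v$ be as in $(IC_5)$. The set $Z=k\setminus\Int v$ is negligible. Hence $U=\Int u\setminus Z$ is a connected open set meeting $\Int b$ and $\Int d$. Let $V$ be the connected component of $\Int v$ containing $\Int k$. As $V$ is closed in $\Int v$, we have $k\setminus Z\subseteq V$.

\begin{lemma}\label{lem:tunnel}
There are a compact, connected, negligible set $P$ meeting $b$ and $d$, a number $\varepsilon>0$, and a connected open set $L$ such that
\begin{itemize}
\item the set $N=\{x:\dist(x,P)\leq\varepsilon\}$ is included in $U$,
\item $L$ meets $\Int k$ and includes $K=\{x\in k:\dist(x,P)=\varepsilon\}$,
\item $\Cl L\subseteq V\setminus P$.
\end{itemize}
\end{lemma}
\begin{proof}
{\it Case $(2)$.} Enumerate as $(W_n,W'_n,W''_n)_{n\geq0}$ the triples of basic sets with $W'_n,W''_n\subseteq W_n$. Put $O_0=U$, and suppose $O_n$ is a connected open set meeting $\Int b$ and $\Int d$. Choose a path $\alpha_n$ in $O_n$ from $\Int b$ to $\Int d$ and a disjoint path $\beta_n$ in $W_n$ from $W'_n$ to $W''_n$. By Claim~\ref{cl:nbhd}, $\alpha_n$ has a connected open neighbourhood $O_{n+1}$ with compact closure included in $O_n\setminus\beta_n$.

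The set $P=\bigcap_{n\geq1}\Cl O_n$ is compact and connected, lies in $U$, meets $b$ and $d$, and misses every $\beta_n$. So it is nowhere dense. If it were not negligible, take the partition given by Claim~\ref{cl:negl}(2). A small basic neighbourhood of the point given there includes a basic subset of each of the two parts. Some $\beta_n$ would then join the two parts within their union, which is impossible. Thus $P$ is negligible.

For small $\varepsilon$, $N$ is a compact subset of $U$. Then $K$ is a compact subset of the connected open set $V\setminus P$. Apply Claim~\ref{cl:nbhd} to $K$ together with a point of $\Int k\setminus P$.

{\it Case $(3)$.} A {\it box} is a product $W\times D$ of a nonempty connected open subset of $Y$ and an open ball of $\R^3$. Using a chain of boxes, we find a path $P$ in $U$ from $b$ to $d$ composed of finitely many paths in slices $Y\times\{z\}$ and straight segments in slices $\{y\}\times\R^3$. Its projection $\Lambda$ to $\R^3$ is a polygonal path. Such a path does not disconnect any ball. So $Y\times\Lambda$, and hence $P$, is negligible by Claim~\ref{cl:negl}.

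Cover the compact set $P\cap k\subseteq V$ by finitely many boxes $W_i\times D_i$ with closures in $V$. Choose $\varepsilon$ so small that $N\subseteq U$ and these boxes cover $N\cap k$. Choose compact connected sets $Q_i\subseteq D_i\setminus\Lambda$ such that every point of $D_i$ is within $\varepsilon/2$ of $Q_i$. Let $\delta>0$ be smaller than $\varepsilon/2$ and than all $\dist(Q_i,\Lambda)$. The connected set $W_i\times Q_i$ lies in a single component $L_i$ of the open set
\[
\{x\in W_i\times D_i:\dist(x,P)>\delta\}.
\]
A point of $W_i\times D_i$ at distance $\varepsilon$ from $P$ is joined to $W_i\times Q_i$ by a straight segment of length at most $\varepsilon/2$, so it belongs to $L_i$. Hence the $L_i$ cover $K$, and their closures lie in $V\setminus P$. Apply Claim~\ref{cl:nbhd} in $V\setminus P$ to a point of each $L_i$ and a point of $\Int k\setminus P$. Let $L$ be the union of the resulting set and the $L_i$.
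\end{proof}

We check that the open set $O=(\Int k\setminus N)\cup L$ is connected. Since $\Int k$ is connected, a component of $\Int k\setminus N$ either equals $\Int k$ or has a boundary point in $\Int k$. Such a point belongs to $K$. In both cases the component meets $L$.

So $k'=\Cl O$ is simple. We have $k-u\leq k'$ because $N\subseteq u$. Also $k'\cap P=\emptyset$ and $k'\setminus\Int v\subseteq Z$. By Claim~\ref{cl:nbhd}, $P$ has a connected open neighbourhood whose closure $t$ lies in $U\setminus k'$. Then $t\leq u$ links $b$ and $d$. Finally $k'\setminus\Int(v-t)\subseteq Z$, so $k'\ll v-t$. This establishes $(IC_5)$.
\end{proof}

\begin{example}\label{ex:manifold}
A connected manifold has the disjoint paths property iff its dimension is at least $3$. In dimension at least $3$, a straight segment of a chart is negligible by Claim~\ref{cl:negl}(3). Join $U_1$ to $U_2$ in $U$ by finitely many such segments. Their complement in $V$ is connected and dense in $V$, so it contains the second path. In dimension $2$ the property fails for two strips forming a cross, and in dimension $1$ it fails when $U=V$ is an interval.
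\end{example}

\section{Representation of complete separable algebras}\label{sec:main}

The five conditions, with completeness and separability, describe the regions of space up to isomorphism.

\begin{theorem}\label{thm:main}
A structure $(\A,0,\star,+,\co)$ is isomorphic to $\RCo(\R^3)$ iff it is a complete separable connectedness algebra with detours.
\end{theorem}
\begin{proof}
By Propositions~\ref{pr:top} and~\ref{pr:detours}(3), $\RCo(\R^3)$ is such an algebra. It remains to show that any two such algebras $\A$ and $\A'$ are isomorphic. Items $(1)$--$(3)$ of Claim~\ref{cl:basic} are used without mention.

In either algebra, a {\it net} is a finite family $(v_i)_{i\in I}$ of simple regions for which there are simple regions $k_i\ll v_i$ forming a cover. We call $(k_i)$ a {\it kernel} of the net. The members of a net form a cover. The family consisting of $1$ alone is a net, and by $(IC_4)$ a net remains a net when a simple region is added to it. The {\it graph} of a net is $\{(i,j):v_iv_j\neq0\}$. A {\it shrinking} of $(v_i)_{i\in I}$ is a net $(v'_i)_{i\in I}$ with the same graph such that $v'_i\leq v_i$ for all $i$.

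\begin{lemma}\label{lem:dig}
Let $(v_i)_{i\in I}$ be a net, $p\in I$ and $J\subseteq I\setminus\{p\}$. Suppose $v_p$ links $b$ and $d$. There are $t\leq v_p$ linking $b$ and $d$ and a shrinking $(v'_i)$ such that $v'_it=0$ for $i\in J$ and $v'_i=v_i$ for $i\notin J$.
\end{lemma}
\begin{proof}
Let $(k_i)$ be a kernel. If $v_i$ overlaps a region $e$, then by $(IC_4)$ some $s\ll v_i$ links $k_i$ and $e$. Replacing $k_i$ by $k_i+s$ gives a kernel in which $k_i$ overlaps $e$. For each $(i,j)$ in the graph, we use this to make $k_i$ overlap $v_j$, and then to make $k_j$ overlap $k_i$. We also make $k_p$ overlap $b$ and $d$.

By $(IC_4)$ and Claim~\ref{cl:basic}(6), there is $u\ll k_p$ linking $b$ and $d$ such that
\begin{equation}\label{eq:witness}
k_ik_j-u\neq0\quad\text{for all $(i,j)$ in the graph.}
\end{equation}
Apply $(IC_5)$ successively to the pairs $k_j\ll v_j$ with $j\in J$. Start with $u$, and use at each step the region linking $b$ and $d$ obtained at the previous step. These regions decrease. If $t\leq u$ is the last one, we thus have simple regions $k'_j$ with
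\[
k_j-u\leq k'_j\ll v_j-t\qquad(j\in J).
\]
For $j\in J$, let $v'_j$ be the component of $v_j-t$ containing $k'_j$. Then $k'_j\ll v'_j$ by Claim~\ref{cl:basic}(4). For $i\notin J$, put $k'_i=k_i$ and $v'_i=v_i$.

Since $\{k_i:i\in I\}$ and $\{k_p,u^\star\}$ are covers, the regions $k_ik_p$ and $k_i-u$ form a cover. As $k_ik_p\leq k'_p$ and $k_i-u\leq k'_i$, the $k'_i$ form a cover too. Hence $(v'_i)$ is a net. By~\eqref{eq:witness}, its graph is unchanged.
\end{proof}

A {\it pairing} is a family $\Pi=(u_i,v_i)_{i\in I}$ where $(u_i)$ is a net of $\A$, $(v_i)$ is a net of $\A'$, and the two nets have the same graph. A pairing $\Pi'$ {\it refines} $\Pi$ if every pair of $\Pi'$ is coordinatewise below some pair of $\Pi$. For $a\in\A$ and $b\in\A'$, put
\[
\Pi[a]=\sum\{v_i:u_ia\neq0\},\qquad \Pi^{-1}[b]=\sum\{u_i:v_ib\neq0\}.
\]
Refinement is transitive, and can only decrease these two regions.

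\begin{lemma}\label{lem:extend}
Let $\Pi=(u_i,v_i)_{i\in I}$ be a pairing, $p\in I$, and $s\leq u_p$ be simple. Then $\Pi$ has a refinement whose first net is $(u_i)_{i\in I}$ with $s$ added as a new member.
\end{lemma}
\begin{proof}
Let $J=\{i:u_is=0\}$, so $p\notin J$, and write $I\setminus J=\{i_1,\ldots,i_r\}$. Each $u_{i_l}$ overlaps $u_p$, hence each $v_{i_l}$ overlaps $v_p$. Put $t_0=v_p$. For $l=1,\ldots,r$, apply Lemma~\ref{lem:dig} to the current second net, with $p$ and $J$, to obtain $t_l\leq v_p$ linking $t_{l-1}$ and $v_{i_l}$. The members with index outside $J$ never change.

Let $(v'_i)$ be the last shrinking and $t=t_1+\cdots+t_r$. Then $t\leq v_p$ is simple, and it overlaps $v'_i$ exactly when $i\notin J$. So the pairs $(u_i,v'_i)$ and $(s,t)$ form the required pairing.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\Pi$ be a pairing, $s\in\A$ be simple and $a_1,a_2\leq s$ be nonzero. There are a refinement $\Sigma$ of $\Pi$ and $t,b_1,b_2\in\A'$ such that $t$ links $b_1$ and $b_2$, and
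\[
\Sigma^{-1}[t]\leq s,\qquad\Sigma^{-1}[b_1]\leq a_1,\qquad\Sigma^{-1}[b_2]\leq a_2.
\]
\end{lemma}
\begin{proof}
Let $I$ be the index set of $\Pi$. Apply Claim~\ref{cl:basic}(5) to the first net to obtain $s_1,\ldots,s_m$. By $m$ applications of Lemma~\ref{lem:extend}, we get a refinement $(u_i,v_i)$ with new indices $1,\ldots,m$ such that $u_l=s_l$. In particular $v_l$ overlaps $v_{l+1}$ for $l<m$. From now on we only shrink the second net, and $v_i$ denotes the current value.

Apply Lemma~\ref{lem:dig} with $p=1$, $b=d=v_1$, and $J$ the set of all other indices. This gives a nonzero $b_1$ overlapping no member but $v_1$. In the same way we get a nonzero $b_2$ overlapping no member but $v_m$. Since every net has sum $1$, we have $b_1\leq v_1$ and $b_2\leq v_m$ at all later stages.

Put $t_0=b_1$. For $l=1,\ldots,m$, apply Lemma~\ref{lem:dig} with $p=l$ and $J=I$ to obtain $t_l\leq v_l$ linking $t_{l-1}$ and $v_{l+1}$, where $v_{m+1}$ stands for $b_2$. This is possible because $v_1,\ldots,v_m$ no longer change and $v_l$ overlaps $t_{l-1}$. The region $t=t_1+\cdots+t_m$ links $b_1$ and $b_2$, and overlaps no member of the final net with index in $I$. The final pairing is the required $\Sigma$.
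\end{proof}

Let $S$ and $S'$ witness the separability of $\A$ and $\A'$. Start from the pairing consisting of $(1,1)$ alone and build a sequence $(\Pi_n)$ of successive refinements. Apply Lemma~\ref{lem:dense} at some stage to each triple $(s,a_1,a_2)$ of members of $S$ with $a_1,a_2\leq s$, and apply its symmetric version to each such triple from $S'$.

For $a\in\A$ and $b\in\A'$, write $a\to b$ if $\Pi_n[a]\leq b$ for some $n$, and $b\to a$ if $\Pi_n^{-1}[b]\leq a$ for some $n$. Such an inequality then holds for all larger $n$. An arrow persists when its left side is decreased or its right side is increased. The following facts and their symmetric versions hold.
\begin{itemize}
\item[(a)] {\it If $b\to a$ and $b'\to a^\star$, then $bb'=0$.} Otherwise, for large $n$, some pair $(u_i,v_i)$ of $\Pi_n$ has $v_ibb'\neq0$, whence $u_i\leq aa^\star=0$.
\item[(b)] {\it If $a\neq0$, then $b\to a$ for some $b\neq0$.} Consider a triple $(s,s,s)$ with $s\in S$ and $s\leq a$.
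\item[(c)] {\it If $a'\to b$ and $b\to a$, then $a'\leq a$.} For large $n$, each pair $(u_i,v_i)$ of $\Pi_n$ with $u_ia'\neq0$ has $0\neq v_i\leq b$, hence $u_i\leq a$. The sum of these $u_i$ is above $a'$.
\end{itemize}
Define monotone functions $h:\A\to\A'$ and $g:\A'\to\A$ by
\[
h(a)=\sum\{b:b\to a\},\qquad g(b)=\sum\{a:a\to b\}.
\]

\begin{lemma}\label{lem:iso}
For all $a\in\A$,
\begin{enumerate}
\item $h(a^\star)=h(a)^\star$,
\item $g(h(a))=a$,
\item if $\co(a)$ then $\co(h(a))$.
\end{enumerate}
The same holds with the roles of $h$ and $g$ exchanged.
\end{lemma}
\begin{proof}
Each argument below is symmetric in the two algebras.

$(1)$ By (a), $h(a)h(a^\star)=0$. Let $b\neq0$. By (b), $a'\to b$ for some $a'\neq0$. Decreasing $a'$, we may assume $a'\leq a$ or $a'\leq a^\star$. By (b) again, $b'\to a'$ for some $b'\neq0$. Then $b'\leq b$ by (c), and $b'\leq h(a)+h(a^\star)$. Thus every nonzero region overlaps $h(a)+h(a^\star)$, which is therefore $1$.

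$(2)$ Let $0\neq a'\leq a$. By (b), choose nonzero $b$ and $a''$ with $b\to a'$ and $a''\to b$. Then $b\leq h(a)$, so $a''\leq g(h(a))$. Also $a''\leq a'$ by (c). Thus every nonzero part of $a$ overlaps $g(h(a))$, which means $a\leq g(h(a))$. Applying this to $a^\star$ and using $(1)$ gives equality.

$(3)$ Let $h(a)=b+d$ with $b,d\neq0$. By $(2)$ and its symmetric version, $h$ and $g$ are inverse order isomorphisms. So $a$ links $g(b)$ and $g(d)$. Choose $s\in S$ below $a$ linking them, and $a_1,a_2\in S$ with $a_1\leq s\,g(b)$ and $a_2\leq s\,g(d)$. By construction, some $t$ links regions $b_1$ and $b_2$ with $t\to s$, $b_1\to a_1$ and $b_2\to a_2$. Hence $t\leq b+d$, $b_1\leq b$ and $b_2\leq d$. So $b$ and $d$ are adjacent, and $(IC_3)$ yields $\co(h(a))$.
\end{proof}

By Lemma~\ref{lem:iso}, $h$ is an isomorphism from $\A$ to $\A'$, and Theorem~\ref{thm:main} follows.
\end{proof}

\begin{theorem}\label{thm:spaces}
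Let $X$ be an admissible space.
\begin{enumerate}
\item If $X$ is locally compact, then $\RCo(X)\cong\RCo(\R^3)$ iff $X$ has the disjoint paths property.
\item $\RCo(X\times\R^3)\cong\RCo(\R^3)$.
\end{enumerate}
In particular, the connected manifolds of dimension at least $3$, the Menger curve, the Hilbert cube and the Hilbert space $\ell^2$ all have algebras isomorphic to $\RCo(\R^3)$.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{pr:top} and~\ref{pr:detours}. Manifolds are treated in Example~\ref{ex:manifold}. In the Menger curve any two paths can be uniformly approximated by disjoint paths~\cite{Bestvina,PanSol}, which implies the disjoint paths property. The same is true in the Hilbert cube, where it suffices to change one remote coordinate. Finally, $\ell^2$ is homeomorphic to $\ell^2\times\R^3$.
\end{proof}

\section{Representation of extended contact algebras}\label{sec:countable}

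Theorem~\ref{thm:spaces} allows us to construct a representation in any convenient admissible space and then transport it to $\R^3$.

We use Ivanova's representation theorem~\cite{Ivanova} in place of the axioms recalled in~\cite{BI}: the {\it extended contact algebras} are, up to isomorphism, exactly the substructures of the structures $(RC(X),0,\star,+,\vdash)$ with $X$ a nonempty topological space. As in~\cite{BI}, internal connectedness is defined inside such an algebra $\A$ by
\begin{itemize}
\item $\co(a)$ iff $(b,d)\nvdash a^\star$ for all nonzero $b,d\in\A$ with $a=b+d$.
\end{itemize}
We call $\A$ {\it connected} if $\co(1)$.

\begin{example}\label{ex:four}
Cut a circle into four consecutive arcs $a_1,\ldots,a_4$. The algebra they generate has no embedding in $RC(\R^3)$ preserving both covering and internal connectedness. Indeed, the images of $a_1+a_2$ and $a_3+a_4$ would be closed connected sets with union $\R^3$ and disconnected intersection. This contradicts the unicoherence of $\R^3$, a property exploited in~\cite{KNPZ}.
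\end{example}

So covering must be relaxed. For regions of an admissible space $X$, write $(a,b)\vdash^\circ d$ if $(a\cap b)\setminus d$ is negligible in the subspace $X\setminus d$. The function $e\mapsto e\setminus d$ identifies the regions below $d^\star$ with $RC(X\setminus d)$ and does not change interiors. By Claim~\ref{cl:cover}, it follows that
\begin{itemize}
\item $(a,b)\vdash^\circ d$ iff all adjacent $e,f\leq d^\star$ are linked by some $t\leq e+f$ with $ta=0$ or $tb=0$.
\end{itemize}
Hence $\vdash^\circ$ is preserved by the isomorphisms of Theorem~\ref{thm:spaces}.

\begin{theorem}\label{thm:countable}
\begin{enumerate}
\item A countable non-degenerate Boolean algebra with a unary relation $\co$ embeds in $\RCo(\R^3)$ iff $\co(0)$ and $\co(1)$ hold and the sum of any two overlapping simple regions is simple.
\item Every countable connected extended contact algebra has a Boolean embedding $h$ in $RC(\R^3)$ such that $\co(a)$ iff $\co(h(a))$.
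\item If the algebra in $(2)$ is finite, $h$ can be chosen so that, in addition, $(a,b)\vdash d$ iff $(h(a),h(b))\vdash^\circ h(d)$.
\end{enumerate}
\end{theorem}

The finite case of item $(1)$ is essentially contained in~\cite{KNPZ}.

\medskip
\begin{proof}
We begin with a general construction. Let $\A$ be a Boolean algebra, and let $W$ be a countable set whose members are labelled by ultrafilters of $\A$. Write $W_a$ for the set of members whose label contains $a$, and assume $W_a\neq\emptyset$ for $a\neq0$. Let $\mathcal E$ be a countable set of nonempty subsets of $W$ with union $W$. Say that $W_a$ is {\it chained} if any two distinct members of $W_a$ are joined by a finite sequence of members of $\mathcal E$ included in $W_a$, consecutive ones intersecting. Assume that $W$ is chained.

Let $G$ be the bipartite graph with an edge of length $1$ between $w\in W$ and $E\in\mathcal E$ whenever $w\in E$. With its path metric, $G$ is an admissible space. Let $G_a$ be the union of the closed edges having an end in $W_a$. Then $a\mapsto G_a$ is a Boolean embedding in $RC(G)$. The interior of $G_a$ is obtained by removing the vertices $E$ not included in $W_a$. So $\co(G_a)$ iff $W_a$ is chained. Compose $a\mapsto G_a\times\R^3$ with an isomorphism given by Theorem~\ref{thm:spaces}(2). We obtain a Boolean embedding $h$ in $RC(\R^3)$ such that $\co(h(a))$ iff $W_a$ is chained.

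\medskip\noindent
$(1)$ The conditions are clearly necessary. Assume them, and suppose $\co(a)$ fails. Then there are ultrafilters $p,q$ containing $a$, possibly equal, which have no simple $s\leq a$ in common. Otherwise, fix $p$ containing $a$. By compactness of the Stone space, $a$ would be a finite sum of simple members of $p$. These overlap pairwise, so $a$ would be simple.

For each such $a$, put two distinct members in $W$, labelled $p$ and $q$. For each simple $a$, put in a member whose label contains $a$. Let $\mathcal E=\{W_s:s\text{ simple}\}$. If $\co(a)$, then $W_a$ is empty or belongs to $\mathcal E$, so it is chained. Conversely, a sequence of members of $\mathcal E$ as in the definition of ``chained'' comes from simple regions below $a$, consecutive ones overlapping. Their sum is a simple $s\leq a$ lying in the labels of both ends. So if $\co(a)$ fails, the two members chosen for $a$ cannot be joined.

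\medskip\noindent
$(2)$ By $(1)$, it suffices to show that the sum of overlapping simple regions $a,a'$ is simple. Suppose $a+a'=b+d$, where $b,d\neq0$ and $(b,d)\vdash(a+a')^\star$. Then $(ab,ad)\vdash a^\star$, so $a$ does not overlap both $b$ and $d$. Neither does $a'$. Say $ad=0$, so that $a\leq b$. Then $a'$ overlaps $b$, hence $a'd=0$. Thus $d=0$, a contradiction.

\medskip\noindent
$(3)$ View $\A$ as a finite substructure of some $RC(X)$. Let $W$ be its set of atoms, labelled by the corresponding principal ultrafilters. Let $\mathcal E$ consist of the sets $\{w\in W:x\in w\}$ for $x\in X$. Interior points of atoms show that $\mathcal E$ contains all singletons. Moreover, $(a,b)\vdash d$ iff every member of $\mathcal E$ meeting $W_a$ and $W_b$ meets $W_d$. It follows that $\co(a)$ iff $W_a$ is chained, and that $(a,b)\vdash d$ iff the set $H=(G_a\cap G_b)\setminus G_d$ is empty.

If $H$ is nonempty, it contains an inner point of an edge or a vertex of degree at least $2$. Such a point $y$ disconnects its small connected neighbourhoods. So $\{y\}\times\R^3$ is not negligible in $(G\setminus G_d)\times\R^3$, and neither is $H\times\R^3$. Thus $\vdash$ corresponds to $\vdash^\circ$ in $G\times\R^3$, and hence in $\R^3$.
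\end{proof}

\section{Definability of the contact relation}\label{sec:contact}

Example~\ref{ex:sphere} settles the definability question of~\cite{BI} for the class of all spaces, but only through a point at infinity. For closed manifolds, the answer depends on the dimension.

\begin{theorem}\label{thm:contact}
Let $M$ and $M'$ be connected manifolds.
\begin{enumerate}
\item If $\dim M\geq3$, neither contact nor covering is first-order definable in $\RCo(M)$, even with parameters.
\item If $M$ is closed and $\dim M\leq2$, both are first-order definable in $\RCo(M)$ without parameters.
\item If $M$ and $M'$ are closed, then $\RCo(M)\cong\RCo(M')$ iff $M$ and $M'$ are homeomorphic or both have dimension at least $3$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a manifold, contact and covering define each other. Indeed, $C(a,b)$ iff $(a,b)\nvdash0$. Also $(a,b)\nvdash d$ iff $C(ae,be)$ for some $e$ not in contact with $d$, as one sees by taking for $e$ a small neighbourhood of a point of $(a\cap b)\setminus d$. So we only consider contact.

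\medskip\noindent
$(1)$ Given finitely many parameters, choose a chart $\R\times\R^{n-1}$ missing their boundaries. The segment $Z=[-2,2]\times\{0\}$ is negligible. Put $\rho(x)=\max(0,1-|x|/2)$. Put $\sigma(y)=\sin(\pi/|y|)$ for $0<|y|\leq1$ and $\sigma(y)=0$ for $|y|\geq1$. The formula
\[
f(x,y)=(x+\rho(x)\sigma(y),\,y)\qquad(y\neq0),
\]
extended by the identity, defines a homeomorphism of $M\setminus Z$. By Claim~\ref{cl:negl}(4), $f$ induces an automorphism of $\RCo(M)$, and this automorphism fixes the parameters.

Take distinct points $y_m\to0$ with $\sigma(y_m)=(-1)^m$. Around the points $(0,y_m)$, take pairwise disjoint closed balls $B_m$ missing $Z$, so small that the diameters of $B_m$ and $f(B_m)$ tend to $0$. Let $a$ and $b$ be the closures of the unions of the even and of the odd balls. They meet at $(0,0)$. Their images are
\[
\{(1,0)\}\cup\bigcup_{m\text{ even}}f(B_m)\qquad\text{and}\qquad\{(-1,0)\}\cup\bigcup_{m\text{ odd}}f(B_m),
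\]
which are disjoint. So the automorphism does not preserve contact.

\medskip\noindent
$(2)$ In the circle only the empty set is negligible. By Claim~\ref{cl:cover}, $C(a,b)$ holds iff $a\ll b^\star$ fails.

Now let $M$ be a closed surface. A {\it ring} is a triple of pairwise overlapping simple regions. Say that $a$ is {\it fenced off} from $b$ if there is a ring $(e_1,e_2,e_3)$ such that
\begin{itemize}
\item no $e_j$ overlaps $a+b$,
\item for every ring $(e'_1,e'_2,e'_3)$ with all $e'_j\leq e_j$, every region linking $a$ and $b$ overlaps $e'_1+e'_2+e'_3$.
\end{itemize}

\begin{claim}\label{cl:fence}
If $a$ is fenced off from $b$, then $a\cap b=\emptyset$. Conversely, if in some chart $\R^2$ of $M$ the region $a$ lies in the open unit disc and $b$ misses the closed unit disc, then $a$ is fenced off from $b$.
\end{claim}

Let $J(a,b)$ be the set of all $e\leq a$ fenced off from $b$. We show that $C(a,b)$ is equivalent to the following first-order condition:
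\begin{itemize}
\item[$(*)$] there are $a'\leq a$ and $b'\leq b$ such that $J(a',b')$ contains $0$, is closed under $+$, and does not contain $a'$.
\end{itemize}
Suppose $a\cap b=\emptyset$, $a'\leq a$ and $b'\leq b$. By compactness and Claim~\ref{cl:fence}, $a'$ is a finite sum of members of $J(a',b')$, namely its products with finitely many small discs. So $(*)$ fails.

Suppose $x\in a\cap b$, and take a chart $\R^2$ with origin $x$. Choose closed round discs $A_m\subseteq a$ and $B_m\subseteq b$, each inside its own open annulus centred at $x$, the annuli being pairwise disjoint with radii tending to $0$. Put $a'=\{x\}\cup\bigcup_mA_m$ and $b'=\{x\}\cup\bigcup_mB_m$.

A region $e\leq a'$ with $x\notin e$ lies in finitely many $A_m$. These are disjoint round discs in the connected open set $\R^2\setminus b'$. Joining them by arcs in the pattern of a tree and thickening, we enclose them in the interior of a closed polygonal disc missing $b'$. By the Schoenflies theorem, this is the unit disc in suitable coordinates. Claim~\ref{cl:fence} now gives $J(a',b')=\{e\leq a':x\notin e\}$. So $(*)$ holds.

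\medskip\noindent
$(3)$ By Theorem~\ref{thm:spaces} and Example~\ref{ex:manifold}, $\RCo(M)\cong\RCo(\R^3)$ iff $\dim M\geq3$. A surface has four simple regions which are pairwise adjacent and do not overlap, and the circle does not. Finally, $(*)$ defines contact in every closed surface, so an isomorphism between the algebras of two closed surfaces preserves contact. By de Vries' theorem~\cite{deVries}, compact Hausdorff spaces with isomorphic contact algebras of regular closed sets are homeomorphic.
\end{proof}

\section{Conclusion}

The regular closed subsets of $\R^3$ admit a categorical description by part-of and internal connectedness. The same description fits every connected manifold of dimension at least $3$, so a region-based theory needs a further primitive to tell these spaces apart. Three questions remain.

The first concerns separability, which with completeness is the only hypothesis of Theorem~\ref{thm:main} that is not first-order. Can it be replaced by first-order conditions in the presence of completeness?

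The second concerns covering. Which countable extended contact algebras have an embedding as in Theorem~\ref{thm:countable}(3)?

The third concerns the Peano continua without the disjoint paths property. We have classified their algebras only when they are closed manifolds. What is the classification in general?

\section*{Annex}

\noindent{\bf Proof of Claim~\ref{cl:nbhd}.}
The basic sets with closure in $U$ cover $U$. Since $U$ is connected, any two of them are joined by a finite chain of such sets. Cover $Q$ by finitely many of them and add chains joining these.

\medskip\noindent{\bf Proof of Claim~\ref{cl:negl}.}
A negligible set is nowhere dense, by local connectedness.

$(1)$ For unions, remove the sets one at a time. If $Z'\subseteq Z$ with $Z$ negligible, and $U$ is connected and open, then $U\setminus Z'$ lies between the connected set $U\setminus Z$ and its closure.

$(2)$ For some connected open $U$, the set $U\setminus Z$ is partitioned into nonempty open sets $U_1,U_2$. Their closures cover $U$, so they meet in $U$.

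$(3)$ The set $Z$ is nowhere dense. If it were not negligible, it would disconnect a basic neighbourhood, included in $U$, of the point given by $(2)$.

$(4)$ Restriction to a dense open subspace is a Boolean isomorphism between the algebras of regions. The interior of $a\setminus Z$ is $\Int a\setminus Z$. It is connected if $\Int a$ is, and the converse holds by density.

\medskip\noindent{\bf Proof of Claim~\ref{cl:basic}.}
$(1)$ Let $k+\sum T=b+d$ with $b,d\neq0$. If $k$ overlaps both, it links them. Otherwise, say $kd=0$ and $k\leq b$. Some member of $T$ overlaps $d$, and it overlaps $b$ as well. Apply $(IC_3)$. The component is the sum of all simple $t\leq v$ overlapping $k$.

$(2)$ By $(IC_2)$, a nonzero region is adjacent to itself, so it overlaps a member of any cover. Hence covers have sum $1$. The statement on enlargement is immediate. Let $b,d$ be adjacent. As $F$ is a cover, $fb$ and $fd$ are adjacent for some $f\in F$. As $G$ is a cover, they are linked by some $t\leq gf(b+d)$ with $g\in G$.

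$(3)$ All three statements follow from $(2)$. For the last, every product of a member of $\{v,k^\star\}$ and a member of $\{v,k'^\star\}$ is below $v$ or below $(k+k')^\star$.

$(4)$ Adjacent regions $b,d$ are linked by some $t\leq b+d$ with $t\leq k^\star$ or $t\leq v$. If $t\not\leq k^\star$, then $t\leq v$ overlaps $k$, so $t\leq v'$.

$(5)$ Let $T$ be the set of simple regions below $s$ and below some member of $F$. By $(2)$ and $(IC_2)$, every nonzero part of $s$ is above a member of $T$. Choose $s_1\in T$ below $a_1$. Let $b$ be the sum of the members of $T$ reachable from $s_1$ by finite sequences in $T$ whose consecutive terms overlap. Every member of $T$ overlapping $b$ is reachable. If $s-b\neq0$, then $s$ shows that $b$ and $s-b$ are adjacent, so some $t\in T$ links them. But then $t$ is reachable and $t\leq b$, a contradiction. Hence $b=s$, and any member of $T$ below $a_2$ is reachable.

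$(6)$ By $(IC_2)$ and $(IC_4)$, there is a simple $k\ll e_1$. By $(IC_5)$, some $t\leq u$ links $b$ and $d$, and $e_1-t$ is above a simple region. Repeat with $t$ in place of $u$ for $e_2,\ldots,e_r$.

\medskip\noindent{\bf Proof of Claim~\ref{cl:cover}.}
Put $Z=X\setminus\bigcup_{f\in F}\Int f$. Suppose $Z$ is negligible and $t\leq b+d$ links $b$ and $d$. The connected open set $\Int t\setminus Z$ lies in $b\cup d$ and meets both of these closed sets. So it contains a point $x\in b\cap d$. Choose $f\in F$ with $x\in\Int f$. The closure of a connected open neighbourhood of $x$ in $\Int t\cap\Int f$ links $b$ and $d$, and is below $f(b+d)$.

Conversely, let $F$ be a cover. Every nonzero region is adjacent to itself, so $\sum F=1$ and $Z$ is nowhere dense. If $Z$ is not negligible, take $U,U_1,U_2$ and a point $x$ as in Claim~\ref{cl:negl}(2). Let $W$ be a connected open neighbourhood of $x$ with $\Cl W\subseteq U$. The nonzero regions $\Cl(W\cap U_1)$ and $\Cl(W\cap U_2)$ have the simple sum $\Cl W$, so they are adjacent. Hence they are linked by some $t\leq\Cl W$ lying below a member of $F$. Then $\Int t$ is a connected subset of $U\setminus Z$ meeting $U_1$ and $U_2$, a contradiction.

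\medskip\noindent{\bf Proof of Claim~\ref{cl:fence}.}
Suppose $x\in a\cap b$, and let $(e_1,e_2,e_3)$ be a ring not overlapping $a+b$. Then $x\notin\Int e_j$. By Claim~\ref{cl:nbhd}, there is a ring with $e'_j\subseteq\Int e_j$ for all $j$. A small closed disc around $x$ links $a$ and $b$ and misses every $e'_j$. So $a$ is not fenced off from $b$.

For the converse, $a$ is compact, so it lies in $\{|z|<r\}$ for some $0<r<1$. Choose $r<r'<1$. Let $e_j$ be the set of points with $r\leq|z|\leq r'$ and argument within $\pi/2$ of $2\pi j/3$. This is a ring not overlapping $a+b$. Any ring with $e'_j\leq e_j$ contains a loop made of three paths, one in each $\Int e'_j$. This loop has winding number $1$ around the points of $a$ and $0$ around the points of the unit circle. A path from $a$ to $b$ must reach the unit circle, so it meets the loop. Since the interior of a region linking $a$ and $b$ contains such a path, the region overlaps some $e'_j$.

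\end{document}
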